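# LOWER BOUNDS IN PATTERN RECOGNITION BY WEIGHTING THE SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the Devroye–Lugosi lower bound on the expected excess error of a discrimination rule, for a class of Vapnik–Chervonenkis dimension $V$ whose smallest error probability is exactly $L$. The training sample is given a weight that cancels an unknown bit from its distribution and has equal first and second moments. One application of the Cauchy–Schwarz inequality then yields both cases of the bound, with the improved constants of Audibert. The same device gives the exponential tail bound.

Learning; Pattern recognition; Minimax lower bounds; Vapnik–Chervonenkis dimension

## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent, identically distributed pairs in $\mathbb R^d\times\{-1,1\}$, where $n\ge1$. A discrimination rule $g_n(x)=g_n(x;X_1,Y_1,\dots,X_n,Y_n)$ takes values in $\{-1,1\}$ and has error probability

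$$L_n=\mathbf P\{g_n(X)\ne Y\mid X_1,Y_1,\dots,X_n,Y_n\}.$$

It competes with a class $\mathscr G$ of functions from $\mathbb R^d$ to $\{-1,1\}$, to which it need not belong. A finite set is shattered by $\mathscr G$ if each of its labelings agrees with a member of $\mathscr G$, and the VC dimension $V$ is the largest size of such a set. Throughout, $2\le V<\infty$, $k=V-1$, and $\{x_1,\dots,x_V\}$ is a fixed shattered set. For $0\le L<1/2$, let $\chi_L$ consist of the distributions with

$$\inf_{g\in\mathscr G}\mathbf P\{g(X)\ne Y\}=L.$$

We write $N(\varepsilon,\delta)$ for the least $n$ at which some rule has $\mathbf P\{L_n-L\ge\varepsilon\}\le\delta$ throughout $\chi_L$.

For $L=0$, lower bounds of order $V/n$ are due to Vapnik and Chervonenkis [1], Haussler *et al.* [2] and Ehrenfeucht *et al.* [3]. With no restriction on $L$, the order becomes $\sqrt{V/n}$ [1, 4]. The main theorem of Devroye and Lugosi [5, theorem 3] connects the two. It states that if $0<L<1/2$ and $n\ge 8k$, then every rule satisfies

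$$
\sup_{\chi_L}\mathbf E(L_n-L)\ge
\begin{cases}
\sqrt{\dfrac{Lk}{8n}}\,(1-2/n)^{2n}&\text{if } n\ge \dfrac{k}{2L}\max\bigl(4,(1-2L)^{-2}\bigr),\\[3mm]
\dfrac{2k}{n}\,(1-8/n)^{2n}&\text{if } n\le 2k/L.
\end{cases}
\tag{1}
$$

They also proved [5, theorem 5] that for $0<\varepsilon\le L\le1/4$,

$$\sup_{\chi_L}\mathbf P\{L_n-L\ge\varepsilon\}\ge\tfrac14e^{-4n\varepsilon^2/L}.\tag{2}$$

Audibert [6] raised the two bounds in (1) to $\sqrt{Lk/(32n)}$ and $2k/(27n)$. Mathiasen *et al.* [7] recently constructed a rule that attains these orders of magnitude.

The standard proofs hide a random bit behind noisy labels at each shattered point. They differ in how they show that the bits are hard to guess.

- The proofs in [5, 6], like that of Massart and Nédélec [8], follow Assouad [9]. The chance of a wrong guess is bounded below by the overlap of two product measures. LeCam's inequality [10] compares the overlap with the Hellinger affinity, which is then factorized and estimated. Audibert's version is the closest to our theorem 2.
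- Devroye *et al.* [11], Anthony and Bartlett [12], and Kontorovich and Pinelis [13] identify the best guess as a majority vote. They then bound its error by random walk or binomial estimates.
- Arunachalam and de Wolf [14] use entropy inequalities, without fixing $L$.

We keep the distributions of [5] and the averaging over the hidden bits, and replace the rest. For $L=0$, the classical proof restricts attention to samples that miss a given point. For $L>0$, we replace the indicator of that event by a product of linear factors. By the identity $(1+h)(1-h)=1-h^2$, this weight retains two properties of the indicator, and these suffice. No optimal guess has to be identified, no distances between measures have to be compared, and no binomial probability has to be estimated. The only probabilistic inequality is $(\mathbf EZ)^2\le\mathbf EZ^2$, and one computation covers every noise level.

Theorem 2 contains (1), and theorem 4 contains (2) with half the exponent. The finer tail estimate for $L=0$ in [5, theorem 2] is not treated here.

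Two further debts should be recorded. Following a change of measure by the Cauchy–Schwarz inequality is an old technique; see Chapman and Robbins [15]. Also, it is known in information theory that a label with bias $h$ is no more informative than a noiseless label shown with probability $h^2$; see Polyanskiy and Wu [16] and Abbe and Boix [17]. Our weight is an elementary counterpart of that comparison. The contribution of this note is the choice of weight and the proof that it allows.

## *The case L = 0*

We recall the classical argument [1, 2] because it suggests what to look for. The next section does not depend on it.

**Theorem 1.** *If $n\ge k-1$, then every rule satisfies*

$$\sup_{\chi_0}\mathbf EL_n\ge\frac{k}{2e(n+1)}.$$

*Proof.* Draw independent fair signs $\theta_1,\dots,\theta_k$. Give each $x_i$, $i\le k$, mass $p=1/(n+1)$ and label $\theta_i$, and give $x_V$ the remaining mass and label $1$. By shattering, $L=0$. Fix $i\le k$, and let $W$ be the indicator that no $X_j$ equals $x_i$. Given $W=1$, the sign $\theta_i$ is fair and independent of the sample. Hence

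$$\mathbf P\{g_n(x_i)\ne\theta_i\}\ge\tfrac12(1-p)^n\ge\frac1{2e}.$$

Multiply by $p$ and sum over $i$. ∎

The two properties of $W$ that we shall preserve in the presence of noise are

$$\mathbf E\{\theta_i\,g_n(x_i)\,W\}=0\qquad\text{and}\qquad\mathbf EW^2=\mathbf EW.$$

## *The case L > 0*

We prove the expectation bound first and the probability bounds afterwards. Set

$$\Delta_n=\min\left\{1-2L,\ \max\left(\sqrt{\frac{Lk}{2n}},\ \frac{k}{4n}\right)\right\}.$$

**Theorem 2.** *Let $0\le L<1/2$ and $0<\Delta\le1-2L$. For every $n\ge1$ and every rule,*

$$\sup_{\chi_L}\mathbf E(L_n-L)\ge\frac\Delta2\left(1-\sqrt{\frac{n\Delta^2}{k(2L+\Delta)}}\right).\tag{3}$$

*In particular, the supremum is at least $\Delta_n/4$, and (1) holds under its stated conditions.*

*Proof.* Put $p=(2L+\Delta)/k$ and $h=\Delta/(2L+\Delta)$, so that $kp\le1$ and $0<h\le1$. For $\theta\in\{-1,1\}^k$, let $(X,Y)$ have the probability function

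$$p_\theta(x_i,y)=\frac p2(1+h\theta_iy)\quad(i\le k,\ y=\pm1),\qquad p_\theta(x_V,1)=1-kp.$$

The best decision is $\theta_i$ at $x_i$ and $1$ at $x_V$. By shattering, some member of $\mathscr G$ makes these decisions. Its error probability is $kp(1-h)/2=L$, so $p_\theta\in\chi_L$. A wrong decision at $x_i$, $i\le k$, costs an additional $ph=\Delta/k$. Therefore

$$L_n-L\ge\Delta M,\qquad\text{where}\quad M=\frac1k\sum_{i=1}^k\frac{1-\theta_ig_n(x_i)}2.\tag{4}$$

From now on $\theta$ is uniformly distributed, and given $\theta$ the sample is drawn from $p_\theta$. Averages over $\theta$ are lower bounds for suprema over $\chi_L$.

Fix $i\le k$, write $T=\theta_ig_n(x_i)$, and define the weight

$$W=\prod_{j=1}^nw_\theta(X_j,Y_j),\qquad w_\theta(x,y)=\begin{cases}1-h\theta_iy&\text{if }x=x_i,\\1&\text{otherwise.}\end{cases}$$

For both values of $y$,

$$p_\theta(x_i,y)\,w_\theta(x_i,y)=\frac p2(1-h^2).\tag{5}$$

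Thus the function $p_\theta w_\theta$ does not depend on $\theta_i$, at $x_i$ or elsewhere. Summing over all possible samples $z=(z_1,\dots,z_n)$, we get

$$\mathbf E\{TW\}=2^{-k}\sum_zg_n(x_i;z)\sum_\theta\theta_i\prod_{j=1}^np_\theta(z_j)w_\theta(z_j)=0,\tag{6}$$

because the terms with $\theta_i=1$ cancel those with $\theta_i=-1$.

By (5), the mean of $w_\theta$ under $p_\theta$ is $1-p+p(1-h^2)=1-ph^2$. Its second moment is the same:

$$1-p+\frac p2(1-h^2)\bigl((1-h)+(1+h)\bigr)=1-ph^2.$$

The observations are independent given $\theta$, so $\mathbf EW=\mathbf EW^2=q$, where $q=(1-ph^2)^n$. Since $|T|\le1$,

$$\mathbf ET=\mathbf E\{T(1-W)\}\le\sqrt{\mathbf E(1-W)^2}=\sqrt{1-q}\le\sqrt{nph^2}.\tag{7}$$

This holds for each $i$, so $\mathbf EM\ge\frac12\bigl(1-\sqrt{nph^2}\bigr)$. As $ph^2=\Delta^2/(k(2L+\Delta))$, inequality (3) follows from (4).

It remains to substitute $\Delta=\Delta_n$. Then $\Delta^2\le Lk/(2n)$ or $\Delta^2\le\Delta k/(4n)$. In either case $nph^2\le1/4$, so $\mathbf EM\ge1/4$ and the supremum is at least $\Delta_n/4$.

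In the first case of (1), we have $Lk/(2n)\le L^2(1-2L)^2\le(1-2L)^2$. Hence $\Delta_n/4\ge\frac12\sqrt{Lk/(8n)}$, while $(1-2/n)^{2n}\le e^{-4}<1/2$.

In the second case, $8k\le n\le2k/L$ gives $1-2L\ge1/2>k/(4n)$. Hence $\Delta_n/4\ge k/(16n)$, while $2(1-8/n)^{2n}\le2e^{-16}<1/16$. This proves (1). ∎

The bound just obtained in the first case is Audibert's $\sqrt{Lk/(32n)}$. In the second case, taking $\Delta=4k/(9n)$ in (3) gives his $2k/(27n)$.

Because $M$ is bounded, we also get a bound that holds with constant probability. This step is standard [12, 13], and its use at fixed $L$ is pointed out in [7].

**Theorem 3.** *Let $0\le L<1/2$. For every $n\ge1$ and every rule,*

$$\sup_{\chi_L}\mathbf P\{L_n-L\ge\Delta_n/8\}\ge\frac17.$$

*Consequently, if $\delta<1/7$ and $0<\varepsilon\le(1-2L)/8$, then*

$$N(\varepsilon,\delta)\ge\max\left(\frac{Lk}{128\,\varepsilon^2},\ \frac{k}{32\,\varepsilon}\right).$$

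*Proof.* With $\Delta=\Delta_n$ we have $0\le M\le1$ and

$$\tfrac14\le\mathbf EM\le\tfrac18+\tfrac78\,\mathbf P\{M\ge\tfrac18\}.$$

The first claim follows from (4). An $(\varepsilon,\delta)$ guarantee at sample size $n$ therefore forces $\Delta_n<8\varepsilon$. Since $8\varepsilon\le1-2L$, both $\sqrt{Lk/(2n)}$ and $k/(4n)$ must then be less than $8\varepsilon$. ∎

For the dependence on $\delta$, we cancel all the bits at once and, as in [5], pair each $\theta$ with its opposite.

**Theorem 4.** *Let $0<L<1/2$ and $0<\varepsilon\le1/2-L$. For every $n\ge1$ and every rule,*

$$\sup_{\chi_L}\mathbf P\{L_n-L\ge\varepsilon\}\ge\frac14\left(1-\frac{2\varepsilon^2}{L+\varepsilon}\right)^n\ge\frac14e^{-2n\varepsilon^2/L}.$$

*In particular, (2) holds, and*

$$N(\varepsilon,\delta)\ge\frac{L}{2\varepsilon^2}\log\frac1{4\delta}.$$

*Proof.* Use the distributions of theorem 2 with $\Delta=2\varepsilon$. This time let $w_\theta(x_i,y)=1-h\theta_iy$ for every $i\le k$, let $w_\theta(x_V,y)=1$, and form $W$ as before. Now (5) holds at all $k$ points, so $p_\theta w_\theta$ does not depend on $\theta$. The moment computation, with $kp$ in place of $p$, gives

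$$\mathbf EW=\mathbf EW^2=q,\qquad q=(1-kph^2)^n=\left(1-\frac{2\varepsilon^2}{L+\varepsilon}\right)^n.$$

Let $T=1$ if $M<1/2$, and $T=-1$ otherwise. For a fixed sample, replacing $\theta$ by $-\theta$ turns $M$ into $1-M$, so the two corresponding values of $T$ have sum at most zero. Summing as in (6) yields $\mathbf E\{TW\}\le0$. Hence, as in (7),

$$1-2\,\mathbf P\{M\ge\tfrac12\}=\mathbf ET\le\mathbf E\{T(1-W)\}\le\sqrt{1-q}\le1-\frac q2.$$

Thus $\mathbf P\{M\ge1/2\}\ge q/4$, and by (4) this event implies $L_n-L\ge\varepsilon$. Finally, since $2\varepsilon^2\le\varepsilon$,

$$q^{-1/n}=1+\frac{2\varepsilon^2}{L+\varepsilon-2\varepsilon^2}\le e^{2\varepsilon^2/L}.$$

The range $\varepsilon\le L\le1/4$ of (2) lies within ours. Solving $\frac14e^{-2n\varepsilon^2/L}\le\delta$ for $n$ gives the last claim. ∎

For $\delta<1/7$ and $\varepsilon\le(1-2L)/8$, theorems 3 and 4 together show that $N(\varepsilon,\delta)$ is at least a universal constant times $L\bigl(V+\log(1/\delta)\bigr)/\varepsilon^2$. When also $\varepsilon\le L$, this is the order attained in [7].
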